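# THE PRICE OF THE BIAS VECTOR IN ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Self-attention can imitate a feed-forward network once a fixed bias vector is appended to its input. We ask how many attention heads this vector is worth. On sequences whose tokens are $\delta$-separated, the answer is $\Theta(\log\log(1/\delta))$. First, we show that this many heads can replace the bias vector, even without masks. Second, we prove a matching lower bound for every continuous non-affine position-wise target. It holds at any depth and embedding size, with arbitrary masks and relative positional encodings, and for weights as large as $\exp\exp\sqrt{\log(1/\delta)}$. At bounded depth and polynomial weights, the price rises to a power of $\log(1/\delta)$. Even unrestricted weights cannot make it constant. As an application, we give a masked language modeling dataset of $n$ examples that three heads fit with the bias vector, while bounded-depth models with weights polynomial in $1/\delta$ need $n^{\Omega(1)}$ heads without it.

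## 1 INTRODUCTION

An attention head returns an average of value vectors. Its weights can depend non-linearly on the input, but they matter only to the extent that the values differ. On a sequence of identical tokens, an attention-only Transformer is therefore affine.

The paper *Exploring Non-Linearity in Attention* [ENA] avoids this obstacle by appending a bias vector, following Huben & Morris (2023). Every sequence then contains a difference of known size, and attention can approximate any position-wise feed-forward network. The data assumption of [ENA] offers another source of differences: the tokens of a sequence are distinct and at least $\delta$ apart. The number $\delta$ appears in none of that paper's size bounds. This suggests two questions.

**Can attention build a substitute for the bias vector from the data?** The differences between tokens may have any size from $\delta$ to $1$. A network that relies on them must first bring them to a known scale.

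**How many heads does the bias vector save?** A large weight amplifies any one scale. Since Softmax provides both exponentials and division, one might expect a few heads to handle all scales together. We show that they cannot.

Our contributions are the following.

- Theorem 4.1 removes the bias vector at the cost of two heads per neuron and an additive overhead that is doubly logarithmic in $1/\delta$. Theorem 4.2 also removes the masks.
- Theorem 5.1 shows that $\Omega(\log\log(1/\delta))$ heads are necessary. The proof prunes the network until it is holomorphic in the distance between tokens, and then applies a minimum modulus estimate.
- Theorems 5.2 and 5.3 treat bounded depth and unrestricted weights.
- Theorem 6.1 transfers the separation to masked language modeling.

## 2 RELATED WORK

**Attention Without Feed-Forward Layers.** Sukhbaatar et al. (2019) replaced feed-forward layers by persistent vectors. Huben & Morris (2023) implemented a SiLU neuron by one masked head and a bias token, and [ENA] treated deep ReLU networks. These are the closest works, and we reuse their neuron. Hu et al. (2025) and Liu et al. (2025) proved universality for attention preceded by maps that write fixed anchors into the sequence. To our knowledge, the cost of having no anchor has not been determined.

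**Nearly Constant Sequences and Attention Sinks.** Dong et al. (2021) showed that attention without skip connections can contract rapidly toward constant sequences. Gu et al. (2025) observed that identical tokens remain identical under relative positional encodings. Ran-Milo (2026) and Súkeník et al. (2026) identified tasks and geometries that force attention onto a sink. We instead bound the size of networks that are given no special token.

**Proof Techniques.** Range reduction followed by Newton's iteration is classical, and doubly logarithmic lower bounds are known for approximating square roots by arithmetic programs (Bshouty et al., 1997). Our lower bounds must also handle nested exponentials. We use an estimate of Beurling (1933) and, for unrestricted weights, the series of van den Dries, Macintyre & Marker (1997; 2001). The use of o-minimality for neural networks goes back to Macintyre & Sontag (1993).

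## 3 PRELIMINARIES

### 3.1 TRANSFORMER

An input $X\in[-1,1]^{d\times N}$ has columns $x_1,\dots,x_N$, where $N\ge2$. A self-attention layer updates the hidden states by

$$z_i\mapsto z_i+\sum_h V^h\sum_j\frac{\exp \ell^h_{ji}}{\sum_{j'}\exp \ell^h_{j'i}}\,z_j,\qquad \ell^h_{ji}=z_j^\top Q^h_{ji}z_i+R^h_{ji}.$$

Here $R^h_{ji}\in\mathbb R\cup\{-\infty\}$. Position $i$ *sees* $j$ if $R^h_{ji}$ is finite, and every position sees at least one position. This form includes arbitrary masks, additive positional biases and rotary encodings. As in [ENA], there is no layer normalization.

A head is *standard* if $Q_{ji}=Q$ does not depend on the positions, $Q$ and $V$ have rank at most one, and $R_{ji}\in\{0,-\infty\}$. These are the heads of size one in [ENA]. A head is *unmasked* if $R=0$.

**Definition 3.1.** An *unanchored Transformer* is a stack of self-attention layers between an embedding and a decoder, each of which applies a single affine map to every column.

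We write $L$ for the depth, $H$ for the largest number of heads in a layer, and $S$ for the **total** number of heads. Every layer has at least one head. The *weights are at most* $B\ge16$ if $B$ bounds the operator norms of all the matrices, the norms of the two offsets, and all finite $|R^h_{ji}|$. The embedding size is unrestricted.

### 3.2 Feed-Forward Neural Networks

The width of a ReLU network is the size of its largest hidden layer, and its depth is the number of hidden layers. We write $\sigma_R(t)=\max\{t,0\}$ and $\operatorname{sig}(t)=1/(1+e^{-t})$. Logarithms are natural unless a base is shown.

### 3.3 Formulation of the Problem

For $0<\delta\le1/2$, define two sets of inputs:

- $\mathcal X_\delta$ contains all inputs with $\|x_i-x_j\|_\infty\ge\delta$ for **some** pair $i,j$.
- $\mathcal V_\delta$ contains the sequences without duplicates over the finite vocabulary $\delta\mathbb Z^d\cap[-1,1]^d$.

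We prove upper bounds on $\mathcal X_\delta$ and lower bounds on its subset $\mathcal V_\delta$.

**Definition 3.2.** A Transformer $\mathcal F$ *$\varepsilon$-approximates* $f:[-1,1]^d\to\mathbb R^{d'}$ on a set of inputs if $\|\mathcal F(X)_{:,i}-f(x_i)\|_\infty\le\varepsilon$ for every $X$ in the set and every $i$.

## 4 REPLACING THE BIAS VECTOR

In this section, $C$ denotes an absolute constant and $0<\varepsilon<1$.

**Theorem 4.1** (With masks). *Let $f$ be a ReLU network of width $W$ and depth $L_f$. For every $N$ and $\delta$, some unanchored Transformer $\varepsilon$-approximates $f$ on $\mathcal X_\delta$ with at most*

$$2WL_f+3d+C\log\log(16d/\delta)+C\log\log(K_f/\varepsilon)$$

*standard heads and weights at most $K\delta^{-C}\log N$. Here $K_f\ge16$ depends only on $f$, and $K$ only on $f$ and $\varepsilon$.*

**Theorem 4.2** (Without masks). *For every continuous $f$ and every $\varepsilon$, there is $K$ with the following property. Let $m,k\ge1$ be integers with $(k+1)^m\ge\log_2(2/\delta)$. For every $N$, some unanchored Transformer of depth $3m+2$ $\varepsilon$-approximates $f$ on $\mathcal X_\delta$ with at most $2dm(k+1)+K$ unmasked standard heads and weights at most $K\delta^{-C}\log N$.*

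Taking $k=1$ gives $O(\log\log(1/\delta))$ heads. Fixing $m$ gives $O((\log(1/\delta))^{1/m})$ heads at constant depth.

The proofs are in Appendix A. Their common ingredient is a head whose output varies across the sequence when the tokens are close together, and is almost constant when they are far apart. Adding a large multiple of this output amplifies only the small differences. Each such round halves the logarithm of the range of possible scales, up to an additive constant.

## 5 THE NECESSARY NUMBER OF HEADS

Fix $N\ge2$ and a continuous function $f$ that is not affine. There is $\varepsilon_0=\varepsilon_0(f)>0$ such that the next three theorems hold for all sufficiently small $\delta$ and every unanchored Transformer that $\varepsilon_0$-approximates $f$ on $\mathcal V_\delta$.

**Theorem 5.1** (Any depth). *If the weights are at most $B$, then*

$$\log(1/\delta)\le C\cdot 9^{N^2S}\log\log B,$$

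*where $C$ depends only on $f$ and $N$.*

**Theorem 5.2** (Bounded depth). *Fix $L$ and $a\ge1$. If the weights are at most $\delta^{-a}$, then*

$$H\ge c\left(\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)^{2^{-L}},$$

*where $c>0$ depends only on $f,N,L,a$.*

**Theorem 5.3** (Unrestricted weights). *With no bound on the weights, the least possible $S$ still tends to infinity as $\delta\to0$.*

Theorems 4.2 and 5.1 together determine the price.

**Corollary 5.1.** *Fix $0<\varepsilon\le\varepsilon_0$ and a weight bound between $\delta^{-C}$ and $\exp\exp\sqrt{\log(1/\delta)}$, where $C$ is a sufficiently large absolute constant. The least number of heads with which an unanchored Transformer $\varepsilon$-approximates $f$ is*

$$\Theta(\log\log(1/\delta)).$$

*This holds on both $\mathcal V_\delta$ and $\mathcal X_\delta$, whether or not masks and relative positional encodings are allowed.*

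With a bias vector, the number of heads is independent of $\delta$. For tokens with $p$-bit fixed-point coordinates, the vector is thus worth $\Theta(\log p)$ heads.

The proofs are in Appendix B. We place the tokens at spacing $w$ and take a second difference $g(w)$ of the output. Then $g(0)=0$, while accuracy keeps $|g|$ nearly constant over about $\log(1/\delta)$ scales. At most scales, any two logits either differ enormously or have a difference that hardly changes between $0$ and $w$. Deleting the losing keys therefore leaves a network that is holomorphic on a disc around $0$. One such network can keep $|g|$ nearly constant on only a few scales, and there are only $2^{O(S)}$ ways to delete keys.

## 6 MASKED LANGUAGE MODELING

In the formulation of [ENA], each example contains one [MASK] token, and the output at that position must approximate an integer label. Their Assumption 3.1 requires $\delta$-separated tokens with norms bounded above and below, no duplicates within a sequence, and no two sequences equal up to permutation.

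**Theorem 6.1.** *Fix $N\ge2$ and a sufficiently large constant $a$. For every large integer $q$, there is a dataset of $n=2q^2$ examples satisfying that assumption with $\delta=2^{-q}/(4Nq)$, such that the following holds for error $1/4$ and weights at most $\delta^{-a}$.*

1. *With the bias vector, two layers with three heads in total suffice.*
2. *For unanchored Transformers, the least number of heads is $\Theta(\log n)$.*
3. *At each fixed depth $L$, they need $\Omega\big((\sqrt n/\log n)^{2^{-L}}\big)$ heads.*

The proof is in Appendix C. The label records only on which side of [MASK] the context lies.

## 7 CONCLUSION

The bias vector gives attention a known scale. Attention can recover that scale from the data, and it takes $\Theta(\log\log(1/\delta))$ heads to do so. Masks and relative positional encodings do not change this order, while bounding the depth makes it exponentially larger.

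**Limitation:** For unrestricted weights, we prove divergence without a rate. At bounded depth, the exponent is located only between $2^{-L}$ and $O(1/L)$. We do not determine the optimal dependence on $N$, $d$ or $\varepsilon$. Layer normalization and absolute positional embeddings lie outside the model, and we do not study training.

## REFERENCES

- [ENA] *Exploring Non-Linearity in Attention.* Manuscript.
- M. Aschenbrenner, L. van den Dries, J. van der Hoeven. *Asymptotic Differential Algebra and Model Theory of Transseries.* Princeton, 2017.
- A. Beurling. *Études sur un problème de majoration.* Thesis, Uppsala, 1933.
- N. Bshouty, Y. Mansour, B. Schieber, P. Tiwari. A tight bound for approximating the square root. *Inform. Process. Lett.*, 1997.
- Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need. ICML, 2021.
- L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential power series. *J. London Math. Soc.*, 1997.
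- L. van den Dries, A. Macintyre, D. Marker. Logarithmic-exponential series. *Ann. Pure Appl. Logic*, 2001.
- X. Gu et al. When attention sink emerges in language models. ICLR, 2025.
- J. Y.-C. Hu et al. Universal approximation with softmax attention. arXiv:2504.15956, 2025.
- R. Huben, V. Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- H. Liu et al. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.
- A. Macintyre, E. Sontag. Finiteness results for sigmoidal "neural" networks. STOC, 1993.
- Y. Ran-Milo. Attention sinks are provably necessary in softmax transformers. arXiv:2603.11487, 2026.
- P. Súkeník et al. Sink vs. diagonal patterns as mechanisms for attention switch and oversmoothing prevention. arXiv:2605.08453, 2026.
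- S. Sukhbaatar et al. Augmenting self-attention with persistent memory. arXiv:1907.01470, 2019.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.

# Appendix

## A PROOF OF SECTION 4

The embedding stores $x_i$, the constant $1$, and zeros. Every head writes into its own unused coordinate. A *feature* is a linear functional of the hidden state, viewed as a vector indexed by positions. Linear combinations of features cost no heads. A standard head is specified by a mask and by key, query and value features.

For a feature $z$, put $\operatorname{osc}z=\max z-\min z$. The unmasked head with key $z$, value $z$ and query $q$ returns $\varphi_z(q_i)$ at position $i$, where

$$\varphi_z(\theta)=\frac{\sum_jz_je^{\theta z_j}}{\sum_je^{\theta z_j}}\in[\min z,\max z].$$

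This function is nondecreasing, because its derivative is a variance. For $\theta>0$,

$$\max z-\varphi_z(\theta)\le\frac{\log N}{\theta},\qquad \varphi_z(-\theta)-\min z\le\frac{\log N}{\theta}.\tag{A.1}$$

Indeed, $\theta\varphi_z(\theta)$ plus the entropy of the attention weights equals $\log\sum_je^{\theta z_j}\ge\theta\max z$. The second bound follows by symmetry.

### A.1 AMPLIFYING SMALL DIFFERENCES

**Lemma A.1.** *Let $m,k\ge1$ be integers with $(k+1)^m\ge\lambda\ge1$. From a feature $z$, one can compute a feature $z^*$ using $3m$ layers and at most $2m(k+1)$ unmasked standard heads, such that*

$$\operatorname{osc}z\le1\ \Rightarrow\ \operatorname{osc}z^*\le1,\qquad 2^{-\lambda}\le\operatorname{osc}z\le1\ \Rightarrow\ \operatorname{osc}z^*\ge2^{-11}.$$

*If the functional $z$ has norm at most $1$, then $z^*$ has norm $2^{O(\lambda)}$ and the weights are $2^{O(\lambda)}\log N$.*

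*Proof.* We may assume $k\le\lambda$, since otherwise $k=\lfloor\lambda\rfloor$ works.

**Step 1: One round.** Put

$$\gamma=2^{-1-\lambda/(k+1)},\quad \omega=\gamma^{k+1}\le2^{-\lambda},\quad \eta=\omega^2/16,\quad \beta=64\,\omega^{-3}\log N.$$

By (A.1), $\varphi_z(\beta q)$ is within $\eta$ of $\max z$ for $q\ge\omega/4$, and within $\eta$ of $\min z$ for $q\le-\omega/4$. Three successive layers compute, for $h=1,\dots,k$,

$$a^\pm=\varphi_z(\pm\beta),\qquad G_h=\varphi_z\big(\beta(a^+-a^--2\gamma^h)\big)-a^-,$$

$$o^h_i=\varphi_z\Big(\beta\big(z_i-\tfrac{a^++a^-}{2}+G_h\big)\Big).$$

This uses $2k+2$ heads. Set $z'=\frac18\big(z+\sum_h\gamma^{-h}o^h\big)$ and $w=\operatorname{osc}z\le1$. Within a sequence, every $o^h_i$ is a nondecreasing function of $z_i$. Hence

$$8\operatorname{osc}z'=w+\sum_h\gamma^{-h}\operatorname{osc}o^h.\tag{A.2}$$

Always $\operatorname{osc}o^h\le w$. In two cases we can say more.

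- Suppose $w\ge3\gamma^h$. Then $a^+-a^--2\gamma^h\ge\omega/4$, so $G_h\ge w-2\eta$. Every query of $o^h$ is at least $\beta(w/2-3\eta)\ge\beta\omega/4$. Thus $\operatorname{osc}o^h\le\eta\le\gamma^{2h}$.
- Suppose $\omega\le w\le\gamma^h$. Then $|G_h|\le\eta$. The query of $o^h$ is at least $\beta\omega/4$ at a maximum of $z$ and at most $-\beta\omega/4$ at a minimum. Thus $\operatorname{osc}o^h\ge w-2\eta\ge w/2$.

Since $\gamma\le1/2$, the terms of the sum in (A.2) with $w\ge3\gamma^h$ total at most $1$, and the others total at most $6$. So $\operatorname{osc}z'\le1$.

If $w\ge2^{-\lambda}$, then $\gamma^{h+1}\le w\le\gamma^h$ for some $0\le h\le k$. The corresponding term of (A.2), which is $w$ when $h=0$, is at least $\gamma/2$. So $\operatorname{osc}z'\ge\gamma/16$.

**Step 2: Iteration.** A round replaces $\lambda$ by $\lambda/(k+1)+5$. After $m$ rounds, this parameter is at most $\lambda/(k+1)^m+10\le11$. It never exceeds $\lambda+10$, so $1/\omega=2^{O(\lambda)}$ in every round. The functionals satisfy $\|z'\|\le(\|z\|+2/\omega)/8$, which gives the bounds on norms and weights. $\square$

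### A.2 PROOF OF THEOREM 4.1

**Step 1: A marker of moderate size.** Use the mask in which position $1$ sees everything and every other position sees only itself. Take two heads with key and value $z$ and with constant queries $\pm\beta$. Their difference is exactly

$$\big(\varphi_z(\beta)-\varphi_z(-\beta),\,0,\dots,0\big).\tag{A.3}$$

Apply this to each input coordinate with $\beta=4\log N/\delta$, sum, and divide by $2d$. By (A.1), the result has oscillation in $[\delta/(4d),1]$.

Now apply Lemma A.1 with $k=1$ and $\lambda=\log_2(4d/\delta)$, followed by (A.3) with $\beta=2^{13}\log N$. We obtain

$$u=(s,0,\dots,0),\qquad 2^{-12}\le s\le1,$$

using $2d+O(\log\log(16d/\delta))$ heads.

**Step 2: Normalizing the marker.** Let position $1$ see $\{1,2\}$ and every other position see only itself. The head with key and value $u$ and query $\eta q$ returns $o=(s\operatorname{sig}(\eta sq_1),0,\dots,0)$. As $\eta\to0$,

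$$\tfrac4\eta\big(o-\tfrac u2\big)\longrightarrow(s^2q_1,0,\dots,0),\tag{A.4}$$

uniformly for bounded $s$ and $q_1$. The zeros are exact.

With $q=1$, one head therefore approximates Newton's step $s\mapsto2s-s^2$, which squares $1-s$. For $0<\zeta\le1/8$ and small enough $\eta$, we reach $|1-s|\le\zeta$ after $12+\lceil\log_2\log(2/\zeta)\rceil$ steps.

**Step 3: Simulating neurons.** Split the positions into two sides, $\{1\}$ and $\{2,\dots,N\}$. Say that a feature $v$ *represents* a function $\psi$ on a side with error $\epsilon$ if $|v_i-\psi(x_i)|\le\epsilon$ on that side and $|v_i|\le\epsilon$ off it.

The features $\chi=u$ and $\chi=1-u$ represent the constant $1$ on the respective sides. Applying (A.4) to the input coordinates takes $d$ heads and represents them on the first side with error $O(\zeta)$. Subtracting these features from the input coordinates represents them on the second side.

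Suppose $v$ represents $\psi$ on a side with error $\epsilon$. Fix a position $j$ off the side. Let each $i$ on the side see $\{i,j\}$, and let all other positions see only themselves. With key $\chi$, value $v$ and query $\beta v$, the output on the side is

$$v_i\operatorname{sig}(\beta sv_i)+v_j\big(1-\operatorname{sig}(\beta sv_i)\big).$$

This is the neuron of Huben & Morris, with position $j$ in place of the bias token. Since $s\ge1/2$, it represents $\sigma_R\circ\psi$ with error $2\epsilon+2/\beta$.

Take $\beta=1/\zeta$, simulate every neuron of $f$ on both sides, and add the two outputs. This costs at most $2WL_f$ heads. The error is at most $K_f\zeta$, where $K_f\ge16$ depends only on the weights of $f$. Choose $\zeta=\varepsilon/K_f$. The weights in Steps 2 and 3 do not depend on $\delta$ or $N$. $\square$

### A.3 PROOF OF THEOREM 4.2

**Step 1: Fixing the scale.** Apply Lemma A.1 in parallel to the $d$ input coordinates, each divided by $2$, with $\lambda=\log_2(2/\delta)$. The resulting features $z^1,\dots,z^d$ satisfy

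$$w:=\sum_c\operatorname{osc}z^c\in[2^{-11},d].$$

Put $\beta=b\log N$ and

$$\psi(q)=\sum_c\big(\varphi_{z^c}(\beta q)-\varphi_{z^c}(-\beta)\big).$$

One layer computes $\hat w=\psi(1)\in[w-2d/b,w]$. For large $b$, this lies in $[2^{-12},d]$.

**Step 2: Building ReLUs from thresholds.** Fix $R,\eta>0$. By (A.1), $\psi(q)\to w\mathbf 1[q>0]$ as $b\to\infty$, uniformly over $|q|\ge\eta/2$, all inputs, and all $N$ and $\delta$. Also $-d/b\le\psi(q)\le w$ for every $q$. At most one integer $j$ satisfies $|q-j\eta|<\eta/2$. Hence, for $|q|\le R$,

$$\Big|\eta\sum_{j=1}^{\lceil R/\eta\rceil}\psi(q-j\eta)-w\,\sigma_R(q)\Big|\le2d\eta+o(1).\tag{A.5}$$

**Step 3: The last layer.** Linear combinations of ReLUs of affine functions are dense in the continuous functions on a compact box (Leshno et al., 1993). Choose such a combination within $\varepsilon/(2d)$ of $f(x)/s$ on $[-1,1]^d\times[2^{-12},d]$. In one layer, evaluate its affine functions at $(x_i,\hat w)$ and replace each ReLU by the sum in (A.5).

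For small $\eta$ and then large $b$, the output is within $3\varepsilon/4$ of $(w/\hat w)f(x_i)$, and so within $\varepsilon$ of $f(x_i)$. The number of heads in the last two layers and the choice of $b$ depend only on $f$ and $\varepsilon$. $\square$

## B PROOF OF SECTION 5

### B.1 PRUNING TO A HOLOMORPHIC NETWORK

A *probe* consists of at most three families of sequences $X_p(w)=a_p\mathbf 1^\top+wU_p$ and real coefficients $c_p$. We require that $a_p\in[-1,1]^d$, that the columns of the real matrices $U_p$ have norm at most $N$, and that

$$\sum_p|c_p|\le4,\qquad \sum_pc_p=0,\qquad \sum_pc_pa_p=0.$$

The *response* of $\mathcal F$ is $g(w)=\sum_pc_p\mathcal F(X_p(w))_{1,1}$.

Let $\mu(E)=\int_Edw/w$ denote logarithmic length. For $0<\tau\le1$, a measure $\nu$ is *$\tau$-fine* if $\nu(I)\le\mu(I)+\tau$ for every interval $I$, including single points.

**Proposition B.1.** *For all $d,N$ and $\Delta>0$, there is $C_1$ with the following property. Suppose the response of an unanchored Transformer satisfies*

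$$\Delta/2\le|g(w)|\le3\Delta/2\tag{B.1}$$

*on a finite set $E_0\subset(0,1]$ carrying a nonzero $\tau$-fine measure $\nu$. Let $P\ge C_1L^2\log(HB)$, and let $\Gamma=C_0(\log P+\tau P)$ be as in Lemma D.3. Then:*

1. $\nu(E_0)\le3\Gamma\cdot8^{N^2S}$.
2. *If $\nu(E_0)\le P$, then* $\big(402HN^3P/\nu(E_0)\big)^{2^L}\ge P/\Gamma$.

*Proof.* Run one copy of the network on each $X_p(w)$. To *prune* a layer is to choose, for every copy, head and query position, a nonempty subset of the visible keys, and to mask the others.

**Step 1: The invariant.** We prune the layers in order. We maintain a radius $b\le1$ and a set $E\subset E_0\cap(0,b]$ such that, in every pruned Softmax:

- **(a)** The difference $t$ of any two surviving logits is holomorphic near the closed disc $|w|\le b$, and $|t(w)-t(0)|\le1$ on that disc.
- **(b)** For $w\in E$, every deleted logit is at least $P-2$ below some surviving logit.

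Logits are always computed with the earlier layers pruned. Initially $b=1$ and $E=E_0$.

Subtract one surviving logit from all the surviving logits, and let $y_j$ be the exponentials of the differences. Each $t(0)$ is real, so (a) gives $|\arg y_j|\le1$ and $\operatorname{Re}y_j>|y_j|/2$. The Softmax denominator therefore has no zero on the disc, and the moduli of the attention weights sum to at most $2$. The states produced by pruned layers are thus holomorphic, with norms at most

$$A=B(\sqrt d+N+1)(1+2HB)^L.$$

Logit differences in the next layer are at most $2B(A^2+1)$ in modulus. For large $C_1$, this is at most $e^P$, and $P\ge16$.

**Step 2: A fully pruned network covers few scales.** Suppose all layers have been pruned, and let $\tilde g$ be the resulting response. At $w=0$, all columns of a copy have the same state $z$, and each head returns $Vz$ whatever its mask. All copies therefore compute the same affine function of $a_p$. It follows that $\tilde g(0)=0$.

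On real inputs, the state norms are at most $A$ under any pruning. Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. On such states, a layer is therefore Lipschitz in the maximum column norm with constant $K=1+HB(1+4BA^2)$.

For $w\in E$, condition (b) shows that pruning changes each attention vector by at most $2Ne^{2-P}$ in $\ell^1$. Pruning one layer at a time, from first to last, gives

$$|g(w)-\tilde g(w)|\le4BLK^L\cdot2NHBAe^{2-P}\le\Delta/4.$$

The last inequality holds for large $C_1$, because $\log A$ and $\log K$ are $O(L\log(HB))$.

Now $t=8\tilde g/\Delta$ vanishes at $0$ and satisfies $2\le|t|\le14$ on $E$. On the disc, $|t|\le32B(A+1)/\Delta\le e^P$. Hence $E$ lies in the transition set of Lemma D.3, and

$$\nu(E)\le\Gamma.\tag{B.2}$$

**Step 3: Proof of part 1.** Suppose the next layer has $h$ heads. Over all copies, heads, queries and ordered pairs of visible keys, it has at most $3hN^3$ logit differences $t$. Let $r_t$ be their radii from Lemma D.3. Remove their transition sets from $E$, leaving a set $E'$ with

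$$\nu(E')\ge\nu(E)-3hN^3\Gamma.$$

For $w\in E'$, let $J(w)$ be the pruning that keeps, in each Softmax, the keys whose logits at $w$ are within $P$ of the maximum. For any two kept keys, $|t(w)|\le P$. Since $w$ lies outside the transition set, this forces $w\le r_t$.

There are at most $8^{hN^2}$ prunings. Choose one whose class in $E'$ has the largest measure, and replace $E$ by that class. Replace $b$ by the least $r_t$ over surviving pairs. Conditions (a) and (b) then hold. If $E'$ is empty, any pruning will do.

Since $3hN^3\le8^{hN^2}$, the new measure is at least $8^{-hN^2}\nu(E)-\Gamma$. After all layers, it is at least $8^{-SN^2}\nu(E_0)-2\Gamma$. Comparing with (B.2) proves part 1.

**Step 4: Proof of part 2.** We now choose the pruning by counting zeros. Put $n=3HN^3$ and $v=\nu(E)\le P$, and suppose $v\ge4n\Gamma$. In particular, $v\ge96$. Let

$$b_1=be^{-v/8},\qquad E''=E'\cap(0,b_1].$$

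Then $\nu(E'')\ge v-n\Gamma-v/8-1\ge v/2$.

Consider a difference $t$ with $r_t<b_1$. It varies by at least $1$ on $|w|\le b_1$, so $|t-P|\ge1/2$ somewhere on that disc. By Lemma D.2, the number of zeros of $t-P$ there is at most

$$\frac{P+\log4}{v/8-\log2}\le\frac{32P}{v}.$$

Cut $(0,b_1]$ at these real zeros and at $r_t$, for every such $t$. Counting each cut point as a piece, there are at most $67nP/v$ pieces. Some piece $I$ therefore satisfies

$$\nu(E''\cap I)\ge\frac{v^2}{134nP}.$$

Pick $w^*\in E''\cap I$, prune by $J(w^*)$, and replace $E$ by $E''\cap I$.

To check (a), note that a surviving pair has $w^*\le r_t$. Either $r_t\ge b_1$ or $r_t$ is a cut point, so $I\subset(0,r_t]$. We may therefore shrink $b$ as in Step 3.

To check (b), let $t$ be the logit that is largest at $w^*$ minus a deleted logit, so that $t(w^*)>P$. If $r_t<b_1$, the cuts ensure $t>P$ on $I$. Otherwise $t$ varies by at most $2$ on $I$, and $t>P-2$ there.

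Thus $\kappa=134nP/\nu(E)\ge1$ is at most squared by each layer. Continue until $\nu(E)<4n\Gamma$. By (B.2), this happens after at most $L$ layers. At that point $\kappa\ge P/\Gamma$, which proves part 2. $\square$

### B.2 PROOF OF THEOREMS 5.1 AND 5.2

**Step 1: The probe.** A continuous function that preserves midpoints is affine. So some output coordinate of $f$, say the first, has a second difference of modulus $\Delta>0$ at three equally spaced interior points.

Round their center and their step to $\delta\mathbb Z^d$. This gives equally spaced grid points $a_1,a_2,a_3$. For small $\delta$, their second difference has modulus in $[3\Delta/4,5\Delta/4]$.

Take $c=(1,-2,1)$, and let column $j$ of $X_p(w)$ be $a_p+(j-1)w\,\mathbf e_1$. There is $w_0\in(0,1]$, independent of $\delta$, such that $X_p(w)\in\mathcal V_\delta$ for all $w\in\delta\mathbb Z\cap(0,w_0]$. With $\varepsilon_0=\min\{\Delta/16,1/2\}$, condition (B.1) holds for all these $w$.

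**Step 2: The measure.** Write $\Lambda=\log(1/\delta)$, and put

$$E_0=\delta\mathbb Z\cap[\sqrt\delta,w_0],\qquad \nu(\{w\})=\delta/w.$$

Comparison with $\int dw/w$ shows that $\nu$ is $\sqrt\delta$-fine, and that $\Lambda/3\le\nu(E_0)\le\Lambda$ for small $\delta$.

**Step 3: Theorem 5.1.** Take $P=C_1S^2\log(SB)$. If $P>\delta^{-1/2}$, then $\Lambda\le2\log P$. Otherwise $\Gamma=O(\log P)$, and part 1 of Proposition B.1 applies. In both cases $\Lambda=O(8^{N^2S}\log P)$. The theorem follows from $\log P=O(\log S+\log\log B)$.

**Step 4: Theorem 5.2.** We may assume $H\le1/\delta$. Then $P$ can be taken to be a sufficiently large constant multiple of $\Lambda$. This gives $P/\nu(E_0)=O(1)$ and $\Gamma=O(\log\Lambda)$. Apply part 2 of Proposition B.1. $\square$

### B.3 PROOF OF THEOREM 5.3

**Step 1: Finitely many architectures.** Fix $S$. The embedded tokens span a space of dimension at most $d+1$. A layer with $h$ heads enlarges a space $U$ containing the states to $U+\sum V U$, where the sum runs over its heads. This multiplies the dimension by at most $h+1$. Restricting to the final space, we may assume that the embedding size is at most $(d+1)2^S$.

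There are then finitely many choices of dimension, head counts and locations of the entries $-\infty$. Fix one. The response $g(w;\theta)$ of the probe in Section B.2 is definable in the real exponential field, where $\theta$ lists the weights and the points $a_p$.

**Step 2: No long intervals.** We claim that there is $K\ge1$ such that, for every $\theta$, condition (B.1) cannot hold throughout an interval $[r,r']$ with $r>0$ and $r'/r>K$.

Suppose not. The failure of the claim is a first-order statement, so it also holds in the field $\mathbb T$ of Lemma D.4. We obtain $\theta,r,r'$ in $\mathbb T$ with $r'/r$ infinite and (B.1) valid on $[r,r']$. By part 3 of that lemma, we may assume that these elements lie in $\mathbb T_0$ and have only monomials of degree $0$. The leading monomial of $r'/r$ is then $e^h$ with $h>0$, so $r'/r>\xi$. Hence $w=r'/\xi$ belongs to $[r,r']$.

Let $\mathcal O\subset\mathbb T_0$ be the ring of series whose monomials all have degree at most $0$. The formula for the exponential in Lemma D.4 shows that $\mathcal O$ is closed under $\exp$. It also shows that the leading term of an exponential has a positive coefficient and degree $0$. The same is then true of a nonempty finite sum of exponentials. Factoring out that term and expanding a geometric series shows that the inverse of the sum lies in $\mathcal O$. So Softmax maps logits in $\mathcal O$ to attention weights in $\mathcal O$.

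We now induct over the layers. In each copy, every hidden state differs from the common state at $w=0$ by a vector with entries in $\xi^{-1}\mathcal O$. This holds at the input. It persists because the attention weights lie in $\mathcal O$ and sum to one.

Since $g(0)=0$, we conclude that $g(w)\in\xi^{-1}\mathcal O$. In particular, its constant term is zero. But (B.1) says that $g(w)$ is finite and not infinitesimal, so its constant term is nonzero. This proves the claim.

**Step 3: Counting scales.** The real exponential field is o-minimal (Wilkie, 1996). Hence the set of $w>0$ satisfying (B.1) is a union of at most $K'$ intervals and points, with $K'$ independent of $\theta$. By Step 2, it contains at most $K'(1+\log_2K)$ of the numbers $\delta,2\delta,4\delta,\dots$. Accuracy requires it to contain at least $\log_2(w_0/\delta)$ of them. For small $\delta$, this fails for each of the finitely many architectures with at most $S$ heads. $\square$

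## C PROOF OF SECTION 6

**Step 1: The dataset.** Let $d=1$ and $[\mathrm{MASK}]=1/2$, and put

$$E_0=\{k2^j\delta:\ k,j\in\mathbb Z,\ q\le k<2q,\ 0\le j<q\}.$$

This set has $q^2$ elements, all below $1/(4N)$. Let $X(w)$ have tokens $x_i=1/2+(i-1)w$. For each $w\in E_0$, give $X(w)$ the label $2$ and $X(-w)$ the label $1$.

All tokens lie in $[1/4,3/4]\cap(1/2+\delta\mathbb Z)$. No sequence has duplicates, and each is identified by its token farthest from $1/2$. The assumption of [ENA] therefore holds.

**Step 2: Upper bounds.** One masked head copies $y=x_2-1/2$ to position $1$. The label equals

$$1+\sigma_R(y/\delta)-\sigma_R(y/\delta-1).$$

With the bias vector, two neurons of Huben & Morris approximate this with weights $O(1/\delta)$. This proves part 1.

Without it, Steps 1 and 2 of Section A.2 produce $u=(s,0,\dots,0)$ with $|s-1|\le1/8$, using $O(\log q)$ heads. Add a head in which position $1$ sees $\{1,2\}$, with key and value $u$ and query $4y/\delta$. It returns $s\operatorname{sig}(4sy/\delta)$, which is within $1/4$ of $\mathbf 1[y>0]$. The decoder adds $1$.

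**Step 3: Lower bounds.** Use the probe $X(w),X(-w)$ with coefficients $1,-1$. Error at most $1/4$ gives (B.1) on $E_0$ with $\Delta=1$.

Consecutive elements of $E_0$ have ratio at least $1+1/(2q)\ge e^{1/(3q)}$. Assigning mass $\tau=1/(3q)$ to each therefore defines a $\tau$-fine measure of total mass $q/3$.

Take $P=C_1S^2\log(S\delta^{-a})=O(S^3q)$. Then $\Gamma=O(\log q+S^3)$, and part 1 of Proposition B.1 gives $S=\Omega(\log q)$.

For fixed $L$, we may assume $H\le1/\delta$ and take $P$ to be a large constant multiple of $q$. Then $\Gamma=O(\log q)$, and part 2 gives $H=\Omega\big((q/\log q)^{2^{-L}}\big)$. Substituting $n=2q^2$ completes the proof. $\square$

## D SUPPORTING LEMMAS

**Lemma D.1** (Beurling, 1933). *There is an absolute constant $c>0$ with the following property. Let $t$ be holomorphic near $|w|\le b$, and write $M(r)=\max_{|w|=r}|t(w)|$. For $0<r_1<b$ and $0<T<M(r_1)$, let $E$ be the set of $r\in(r_1,b)$ with $\min_{|w|=r}|t(w)|\le T$. Then*

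$$\log\frac{M(b)}T\ge c\,e^{\mu(E)/2}\log\frac{M(r_1)}T.$$

**Lemma D.2.** *Let $t$ be holomorphic near $|w|\le b$ and bounded by $K$ on that disc. If $t$ has $k$ zeros in $|w|\le\rho b$, where $\rho<1$, then $|t|\le K(2\rho)^k$ on the smaller disc.*

*Proof.* Divide by the $k$ Blaschke factors and apply the maximum principle. On the smaller disc, each factor has modulus at most $2\rho/(1+\rho^2)$. $\square$

**Lemma D.3** (Transition sets are small). *There is an absolute constant $C_0\ge1$ with the following property. Let $P\ge16$. Let $t$ be holomorphic near $|w|\le b$, real on the real axis, and bounded by $e^P$ on the disc. Let $r_t$ be the largest $r\le b$ such that $|t-t(0)|\le1$ on $|w|\le r$. Then the transition set*

$$\mathcal T=\{w\in(r_t,b]:\ |t(w)|\le P\}$$

*satisfies $\nu(\mathcal T)\le C_0(\log P+\tau P)$ for every $\tau$-fine measure $\nu$.*

*Proof.* We may assume $r_t<b$, so that $\max_{|w|=r_t}|t-t(0)|=1$. Put $r_1=2ePr_t$.

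If $r_1<b$, the Schwarz lemma gives $\max_{|w|=r_1}|t-t(0)|\ge2eP$. Since $|t(0)|\le M(r_1)$, it follows that $M(r_1)\ge eP$. Lemma D.1 with $T=P$ then gives $\mu(\mathcal T\cap(r_1,b))\le2\log(P/c)$. Also $\mu((r_t,r_1])=\log(2eP)$. So $\mu(\mathcal T)=O(\log P)$, whether or not $r_1<b$.

It remains to pass from $\mu$ to $\nu$. If $r_t\ge b/6$, then $\mathcal T\cap(0,b/6]$ is empty. Otherwise each of $t\pm P$ has modulus at least $1/2$ somewhere in $|w|\le b/6$. By Lemma D.2, each has at most $P+2$ zeros there. So $\mathcal T\cap(0,b/6]$ is a union of at most $2P+5$ intervals and points. In both cases,

$$\nu(\mathcal T)\le\mu(\mathcal T)+(2P+5)\tau+\log6+\tau.\qquad\square$$

**Lemma D.4** (van den Dries, Macintyre & Marker, 1997; 2001; see also Aschenbrenner et al., 2017, Appendix A). *Let $\mathbb T$ be the field of logarithmic-exponential series in a positive infinite variable $\xi$.*

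1. *As an ordered exponential field, $\mathbb T$ is an elementary extension of $\mathbb R$.*
2. *The logarithm-free series form a subfield $\mathbb T_0$ that is closed under $\exp$. Each is a formal real combination of monomials $\xi^ae^h$, where $a\in\mathbb R$ and $h\in\mathbb T_0$ is purely infinite or zero. A monomial determines its pair $(h,a)$, and monomials are ordered lexicographically by this pair. We call $a$ the degree. Every element of $\mathbb T_0$ splits into its purely infinite, constant and infinitesimal parts $h+c+\epsilon$, and*

$$e^{h+c+\epsilon}=e^he^c\sum_{k\ge0}\frac{\epsilon^k}{k!},\qquad \frac1{1+\epsilon}=\sum_{k\ge0}(-\epsilon)^k.$$

3. *The substitution $\xi\mapsto e^\xi$ is an automorphism of the ordered exponential field $\mathbb T$ that fixes $\mathbb R$. All sufficiently high iterates send any given element to a member of $\mathbb T_0$ whose monomials all have degree $0$.*
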